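# THE INTRINSIC DIMENSION OF NORMAL DISCRIMINANT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A dimension reduction transformation is an invertible change of the $p$ features whose first few coordinates attain the Bayes error. This paper considers homeomorphisms that are diffeomorphisms off a closed null set. For positive continuous class densities with null ties, a necessary and sufficient condition for reduction is given. It is used to study the least attainable number $R$ of coordinates for normal classes with different covariance matrices. For two classes, $R$ is found in closed form. For any number of classes, each value $1\le R\le p$ occurs on an open set of parameters that admits no linear reduction. For fixed dimension and number of classes, there exists a strongly consistent rule that, without knowing $R$, eventually uses exactly $R$ coordinates. When the dimension and the number of classes are part of the input, no algorithm decides whether $R<p$.

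*AMS subject classifications:* 62H30, 14P10, 57R40.

*Key words and phrases:* Bayes error, consistent sample rule, intrinsic dimension, nonlinear dimension reduction, undecidability.

## 1. INTRODUCTION: REDUCTIONS AND THEIR DIMENSION

An individual with features $x\in\mathbb R^p$ belongs to one of $k\ge2$ classes, with priors $\pi_i>0$ and positive continuous densities $f_i$. Put $F_i=\log(\pi_if_i)$, and let $I(x)$ be the set of *active* indices, those that maximize $F_i(x)$. A rule $d$ has error

$$L[d]=L^*+\int\big\{\max_j\pi_jf_j(x)-\pi_{d(x)}f_{d(x)}(x)\big\}\,dx ,\tag{1}$$

where $L^*$ is the Bayes error. For an invertible map $y=t(x)$, write $y_r$ for the first $r$ coordinates. Following Velilla and Hernández (2001), henceforth VH, $t$ is a *dimension reduction transformation (d.r.t.) to $r$ coordinates* if some Borel rule $d(y_r)$ has error $L^*$. By (1), this means that $d(y_r)\in I(x)$ for Lebesgue almost every $x$. The values $r=0$ (a constant rule) and $r=p$ are allowed here.

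VH give two sufficient conditions. One is that the Bayes regions be cylinders over $y_r$ (their theorem 5). The other is that the posterior probabilities depend only on $y_r$ (their theorems 6–8). For classes $N_p(\mu_i,\Sigma_i)$ they obtain, using the matrix of Schott (1993), a linear d.r.t. to

$$s=\dim\operatorname{span}\{\mu_i-\mu_1,\ \text{columns of }\Sigma_i-\Sigma_1:\ i=2,\dots,k\}$$

coordinates. They prove strong consistency of the resulting sample rule when $s$ is known. They leave open the problem of finding the least possible number of coordinates and a transformation that attains it.

Later work has concentrated on linear maps. Cook and Yin (2001) introduced the central discriminant subspace. The normal case was developed by Cook and Forzani (2009), Velilla (2010) and Zhang and Mai (2019). Since $s=p$ for almost all parameters, projection methods such as that of Wu and Hao (2022) accept some loss. Lee, Li and Chiaromonte (2013) treat nonlinear sufficiency through $\sigma$-fields, and Zhang, Zhang and Hinkle (2019) learn invertible reductions numerically. Johnson (2019) and Younes (2020) point out that a bounded decision region cannot be linearly separated after a homeomorphism. That observation is the simplest case of the lower bounds used below. I know of no earlier determination of the optimal dimension over nonlinear transformations in the normal model.

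Some regularity is needed for the question to have content, because a Borel bijection can store the Bayes decision in one coordinate. Even continuous real functions can be injective almost everywhere (Denny, 1964).

**Definition 1** *A transformation $t$ is regular if it is a homeomorphism of $\mathbb R^p$ and a $C^1$ diffeomorphism from some open set $\Omega$ with null complement onto $t(\Omega)$. The intrinsic dimension $R$ is the least $r$ for which a regular d.r.t. to $r$ coordinates exists.*

For continuous problems, VH work with bijections whose inverse is $C^1$. All of these are regular, by invariance of domain and Sard's theorem. In particular, $R\le s$ for normal classes.

Section 2 gives a necessary and sufficient condition for a regular d.r.t., and an existence criterion. Section 3 computes $R$ for two normal classes. It also shows that, for every $k$, the gap between $R$ and $s$ can be as large as $p-1$ on an open set of parameters, and that $R$ is not computable in general. Section 4 replaces the known dimension $s$ in the consistency theorem of VH by the optimal and unknown dimension $R$.

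## 2. REGULAR DIMENSION REDUCTION TRANSFORMATIONS

Let $G_i$ be the open set $\{x:I(x)=\{i\}\}$ and let $K_i$ be its closure. Consider the condition

*(C): the sets $\{F_i=F_j\}$, $i\ne j$, are null.*

For normal classes, (C) fails only if two classes have the same density and the same prior. The next result is a converse to theorem 5 of VH. Its conclusion holds everywhere, with no exceptional null set, so topological invariants can be applied to it.

**Theorem 2** *Under (C), a regular $t$ is a d.r.t. to $r$ coordinates if, and only if, there are closed sets $C_i\subseteq\mathbb R^r$ such that*

$$t(K_i)=C_i\times\mathbb R^{p-r},\qquad i=1,\dots,k.\tag{2}$$

**Proof.** Suppose (2) holds, and let $d(y_r)$ be the least $i$ with $y_r\in C_i$. A point of $G_i$ lies in no $K_j$ with $j\neq i$, so it is assigned to class $i$. By (C), the $G_i$ cover almost all of $\mathbb R^p$.

Conversely, let $d(y_r)$ have error $L^*$. Put $O_i=t(G_i\cap\Omega)$, and let $V_i$ be the projection of $O_i$ on $\mathbb R^r$. Both sets are open. Since $t$ maps null subsets of $\Omega$ to null sets, $d(y_r)=i$ for almost every $y\in O_i$. Fubini's theorem, applied to boxes in $O_i$, gives $d=i$ almost everywhere on $V_i$. The open sets $V_i$ are therefore pairwise disjoint.

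The union of the $O_j$ is dense in $\mathbb R^p$, and $O_j$ misses $V_i\times\mathbb R^{p-r}$ for $j\ne i$. Hence $O_i$ is a dense subset of $V_i\times\mathbb R^{p-r}$. It is also dense in $t(K_i)$, so (2) holds with $C_i=\overline{V_i}$. ■

**Corollary 3** *Assume (C). Let $S$ be formed from $K_1,\dots,K_k$ by unions, intersections and complements.*

*i) If $S$ is open and its reduced homology $\widetilde H_j(S)$ is nonzero for some $j\ge0$, then $R\ge j+1$.*

*ii) If $S$, or the set of points where $S$ is not locally Euclidean, is an affine subspace of dimension $m\ge0$, then $R\ge p-m$.*

*iii) If $R<p$, every loop in $S$ can be moved off any given compact set by a homotopy within $S$.*

**Proof.** For an optimal $t$, theorem 2 gives $t(S)=U\times\mathbb R^{p-R}$. In *i)*, $U$ is open in $\mathbb R^R$, so its reduced homology vanishes in degrees $j\ge R$.

The homeomorphisms $x\mapsto t^{-1}(t(x)+(0,v))$, $v\in\mathbb R^{p-R}$, preserve $S$. They therefore preserve the affine subspace in *ii)*, which must contain a continuous injective image of $\mathbb R^{p-R}$. Invariance of domain gives $p-R\le m$.

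For *iii)*, apply the same homeomorphisms along a ray $v\to\infty$. ■

The conditions of VH test a transformation that is already available. The following criterion produces one. The Bayes regions may depend on the discarded variables, provided that their boundaries cross the slices on which those variables are constant.

**Theorem 4** *Let the $F_i$ be smooth, write $x=(b,z)\in\mathbb R^r\times\mathbb R^{p-r}$, and let $T$ be the set where at least two indices are active. Suppose that:*

*i) $T\cap(\mathbb R^r\times Z)$ is compact for every compact $Z$;*

*ii) at each $x\in T$, the vectors $\nabla_bF_i(x)$, $i\in I(x)$, are affinely independent.*

*Then some $C^\infty$ diffeomorphism $t(b,z)=(\psi(b,z),z)$ is a d.r.t. to $r$ coordinates.*

**Proof.** Apply lemma 10 of the appendix to the functions $F_i(b,\lambda z)$, with $E=\{(b,z,\lambda):(b,\lambda z)\in T\}$. It gives a diffeomorphism $(b,z)\mapsto(\Phi_z(b),z)$ with $I(\Phi_z(b),z)=I(b,0)$. Take $t$ to be its inverse. ■

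## 3. NORMAL CASE

Unless otherwise stated, $f_i$ is now the $N_p(\mu_i,\Sigma_i)$ density, with $\Sigma_i$ positive definite. In this section every nonlinear upper bound on $R$ is attained by a $C^\infty$ diffeomorphism, and every lower bound holds for all regular maps. Thus theorems 5, 7 and 8 also hold for the class of maps used by VH, and for diffeomorphisms.

### 3.1 Two classes

Put $\Delta=\Sigma_1-\Sigma_2$ and $\delta=\mu_1-\mu_2$. Let $p_+$ and $p_-$ be the numbers of positive and negative eigenvalues of $\Delta$. With $\Delta^+$ the Moore–Penrose inverse, define

$$c=\log\frac{\pi_1}{\pi_2}-\frac12\log\frac{|\Sigma_1|}{|\Sigma_2|}-\frac12\,\delta'\Delta^+\delta .$$

**Theorem 5** *Let $k=2$. If $\delta$ is not in the range of $\Delta$, then $R=1$, whereas $s=p_++p_-+1$. Otherwise $s=p_++p_-$, and*

$$R=\begin{cases}p_+&\text{if }c<0,\\ p_-&\text{if }c>0,\\ p_++p_-&\text{if }c=0\text{ and }p_+p_->0,\\ 0&\text{if }c=0\text{ and }p_+p_-=0.\end{cases}$$

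**Proof.** The values of $s$ follow from its definition. An affine change of variables preserves $R$, $p_\pm$ and the range condition. It also preserves $c$ when $\delta$ is in the range of $\Delta$. So assume that $\mu_2=0$, $\Sigma_2$ is the identity and $\Sigma_1=\operatorname{diag}(1+\lambda_j)$. Then $Q=F_1-F_2$ equals

$$\log\frac{\pi_1}{\pi_2}-\frac12\log|\Sigma_1|+\frac12\sum_{\lambda_j\ne0}\Big\{\frac{\lambda_j}{1+\lambda_j}\Big(x_j+\frac{\delta_j}{\lambda_j}\Big)^2-\frac{\delta_j^2}{\lambda_j}\Big\}+\sum_{\lambda_j=0}\Big(\delta_jx_j-\frac{\delta_j^2}2\Big).$$

If $\delta$ is not in the range of $\Delta$, some $j$ has $\lambda_j=0$ and $\delta_j\neq0$. Replacing $x_j$ by $Q(x)$ is a polynomial diffeomorphism, so $R\le1$. Since $Q$ takes both signs, $R=1$.

Otherwise there are affine coordinates $(u,v,w)$, with $u\in\mathbb R^{p_+}$ and $v\in\mathbb R^{p_-}$, in which $Q=|u|^2-|v|^2+c$.

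Let $c<0$. If $p_+=0$, then $Q<0$ everywhere and $R=0$. If $p_+>0$, the diffeomorphism

$$t(u,v,w)=\big(u/\sqrt{|v|^2-c},\ v,\ w\big)\tag{3}$$

takes $\{Q>0\}$ to $\{|y_{p_+}|>1\}$, so $R\le p_+$. This open set is the complement of $K_2$ and has the homotopy type of $S^{p_+-1}$. Corollary 3 *i)* gives $R\ge p_+$. The case $c>0$ is symmetric.

Let $c=0$. If $p_+p_-=0$, then $Q$ does not change sign and $R=0$. Otherwise $R\le s=p_++p_-$, and $K_1\cap K_2=\{|u|=|v|\}$. This set is the product of a Euclidean space with the cone over $S^{p_+-1}\times S^{p_--1}$, and it is a manifold away from $\{u=v=0\}$. At points with $u=v=0$, its local homology is a shift of $\widetilde H_*(S^{p_+-1}\times S^{p_--1})$. This has total rank three, whereas a manifold point has total rank one. Corollary 3 *ii)* gives $R\ge p_++p_-$. ■

For example, take equal priors, equal means, and $\Delta$ nonsingular with one positive eigenvalue. If $|\Sigma_1|>|\Sigma_2|$, one coordinate of (3) attains the Bayes error, although $s=p$. The next result shows that such reductions cannot be obtained from the posterior probabilities.

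**Corollary 6** *Let $k\ge2$, and suppose that the posterior probabilities are almost everywhere functions of $y_r$ for some regular $t$. If $\mu_i-\mu_j$ is in the range of $\Sigma_i-\Sigma_j$, then $r\ge\operatorname{rank}(\Sigma_i-\Sigma_j)$.*

**Proof.** The ratio $f_i/f_j$ is almost everywhere a function of $y_r$. Hence $t$ is a d.r.t. for the pair $(f_i,f_j)$ under any priors. Choose them so that $c=0$ if $p_+p_->0$, $c<0$ if $p_-=0$, and $c>0$ otherwise. Then apply theorem 5. ■

### 3.2 Several classes

The inequality $s<p$ requires exact algebraic relations among the parameters. Nonlinear reductions need no such relations.

**Theorem 7** *For all $k\ge2$ and $1\le r\le p$, there is a nonempty open set of parameters $(\pi_i,\mu_i,\Sigma_i)_{i\le k}$ on which every $G_i$ is nonempty and $R=r$. On this set $s=p$, no linear map is a d.r.t. to fewer than $p$ coordinates, and no regular map makes the posterior probabilities functions of fewer than $p$ coordinates.*

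**Proof.** Write $x=(b,z)\in\mathbb R^r\times\mathbb R^{p-r}$. For a suitable common constant $\kappa$, the functions

$$F_i=i|b|^2-\tfrac12i(i-1)(1+|z|^2)-(k+1)|x|^2+\kappa$$

define a normal problem, with $F_{i+1}-F_i=|b|^2-i(1+|z|^2)$. Consider the problems whose coefficients are within $\eta$ of these. With $\beta=b/\sqrt{1+|z|^2}$,

$$D_i:=\frac{F_{i+1}-F_i}{1+|z|^2}=|\beta|^2-i+\varepsilon_{i,z}(\beta),$$

where $\varepsilon_{i,z}$ is a quadratic polynomial whose coefficients are $O(\eta)$ uniformly in $z$. For small $\eta$, therefore:

- $D_i<0$ when $|\beta|^2\le i-\frac14$;
- $D_i>0$ when $|\beta|^2\ge i+\frac14$;
- the radial derivative of $D_i$ in $\beta$ is positive on the shell between these two sets.

The shells are disjoint. Hence every $G_i$ is nonempty, and a tie involves only two consecutive classes, on the corresponding shell. Both hypotheses of theorem 4 hold, so $R\le r$.

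For each $z$, every ray from $b=0$ meets $\{D_1=0\}$ exactly once, and transversally. The complement of $K_1=\{D_1\le0\}$ thus has the homotopy type of $S^{r-1}$. Corollary 3 *i)* gives $R\ge r$.

The Hessian of $F_2-F_1$ is nonsingular for small $\eta$, and hence so is $\Sigma_1-\Sigma_2$. Thus $s=p$, and corollary 6 gives the claim about posterior probabilities.

Finally, a linear d.r.t. to fewer than $p$ coordinates would make $K_1$ invariant under translation along some $e\ne0$, by theorem 2. The nonconstant affine function $e'\nabla(F_2-F_1)$ would then vanish on $\{D_1=0\}$. This is impossible, because that set affinely spans every slice $z=\text{const}$. ■

Theorem 5 has no computable extension to arbitrary $k$. Call a normal problem *rational* if, up to a common additive constant, the $F_i$ are polynomials with rational coefficients.

**Theorem 8** *No algorithm takes $p$, $k$ and the coefficients of a rational normal problem and decides whether $R<p$. This remains true for problems with all means zero that are promised to satisfy either $R=p$ or $R\le\log_2p$.*

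**Proof.** See appendix 6.2. ■

### 3.3 Examples

*Equal dispersions.* In subsection 3.2 of VH, the classes are elliptical with equal priors, a common dispersion matrix and a strictly decreasing continuous generator. Suppose that the means are distinct, and let $\rho$ be the rank of the between-class dispersion matrix. After the linear map of VH, $K_i=V_i\times\mathbb R^{p-\rho}$, where the $V_i$ are the Voronoi cells of $k$ points that affinely span $\mathbb R^\rho$.

The polyhedron $V_1$ contains no line, so it has a vertex. The cells containing this vertex have no other common point. Corollary 3 *ii)* gives $R=\rho$. In this model, the linear reduction is optimal among all regular maps.

*A Lipschitz inverse is not enough.* Let $p\ge2$, with equal priors and classes $N_p(0,2I_p)$ and $N_p(0,I_p)$. Then $G_2$ is a ball and $R=p$. Nevertheless, a homeomorphism with Lipschitz inverse reduces this problem to one coordinate.

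Take a Borel set $A\subset(0,\infty)$ with $2A=A$, such that $A$ and its complement have positive measure in every subinterval of $(0,\infty)$. Let $m(a)$ be the measure of $A\cap[0,a]$, and put $\bar m(a)=a-m(a)$. Both functions are strictly increasing and at least $\gamma a$, for some $\gamma>0$. For $y=(y_1,\tilde y)$ and $\ell=(1-|\tilde y|)_+$, set

$$\psi(y)=\operatorname{sign}(y_1)\times\begin{cases}\ell\,m(|y_1|)/m(\ell),&|y_1|<\ell,\\ \ell+\bar m(|y_1|)-\bar m(\ell),&|y_1|\ge\ell .\end{cases}$$

This function is continuous, and Lipschitz in $y_1$ and in $\ell$ with constant $1+1/\gamma$. Hence $\chi(y)=(\psi(y),\tilde y)$ is a Lipschitz homeomorphism. It preserves $B=\{|y_1|+|\tilde y|<1\}$.

Consider the points of $B$ with $|y_1|\notin A$, together with the points outside $B$ with $|y_1|\in A$. On each line $\tilde y=\text{const}$, $\partial\psi/\partial y_1$ vanishes at almost all of these points. Their image under $\chi$ is therefore null. Let $\Psi$ be a radial bi-Lipschitz map of $\mathbb R^p$ taking $B$ to $G_2$, and put $t^{-1}=\Psi\circ\chi$. For almost every $x$, one has $x\in G_2$ exactly when $|y_1|\in A$. So the lower bounds above fail if a $C^1$ inverse is replaced by a Lipschitz one.

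## 4. A DATA BASED REDUCTION TO THE INTRINSIC DIMENSION

Suppose that $n$ independent classified observations are available, and let $L_n$ be the conditional error of a sample rule.

**Theorem 9** *Fix $p$ and $k$. There exist a data based integer $\hat r_n$, a regular transformation $\hat t_n$, and a rule using only the first $\hat r_n$ coordinates of $\hat t_n(x)$, with the following properties. For every normal problem, with probability one:*

*i) $\hat r_n=R$ for all large $n$;*

*ii) $\hat t_n$ converges, uniformly on compact sets, to a regular d.r.t. to $R$ coordinates;*

*iii) $L_n-L^*=O(\sqrt{\log\log n/n})$.*

The procedure uses a finite table that depends only on $(p,k)$. The proof shows that this table exists but does not compute it.

**Proof.** Let $\theta\in\mathbb R^M$ list the coefficients of $k$ polynomials $F_i^\theta$ of degree at most two, with active sets $I_\theta(x)$. The requirement that $d(y_r)\in I_\theta(x)$ almost everywhere defines $R(\theta)$ for every $\theta$.

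• *Step i): the table.* Apply the triviality theorem of Hardt (1980) to the projection $(\theta,x)\mapsto\theta$ and the sets $\{F_i^\theta(x)\ge F_j^\theta(x)\}$; see Bochnak, Coste and Roy (1998, chap. 9). It gives a finite semialgebraic partition $\Theta_1,\dots,\Theta_J$ of $\mathbb R^M$, points $\theta_l\in\Theta_l$, and semialgebraic homeomorphisms $(\theta,x)\mapsto(\theta,\sigma_\theta(x))$ of $\Theta_l\times\mathbb R^p$ such that

$$I_{\theta_l}(\sigma_\theta(x))=I_\theta(x),\qquad\theta\in\Theta_l.\tag{4}$$

After refining the partition to a stratification, one may also assume that

$$\Theta_l\cap\overline{\Theta_m}\ne\emptyset,\ l\ne m\quad\Longrightarrow\quad\dim\Theta_l<\dim\Theta_m.\tag{5}$$

A semialgebraic homeomorphism of $\mathbb R^p$ is a $C^1$ diffeomorphism between two open sets whose complements have dimension less than $p$. Hence $\sigma_\theta$ and $\sigma_\theta^{-1}$ preserve null sets, and composition with either of them preserves regularity. By (4), $R(\theta)$ has a constant value $R_l$ on $\Theta_l$.

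Fix an optimal transformation $t_l$ and rule $d_l$ for $\theta_l$. For each $\theta\in\Theta_l$, the map $t_\theta=t_l\circ\sigma_\theta$ is then a regular d.r.t. to $R_l$ coordinates, with the same rule $d_l$.

• *Step ii): estimation.* Let $\hat\theta_n$ be obtained from the class proportions, sample means and sample covariance matrices, with $\hat\theta_n=0$ if it is undefined. The true $\theta$ is a smooth function of the first two moments and the priors. By the law of the iterated logarithm, $|\hat\theta_n-\theta|=O(a_n)$ almost surely, where $a_n=\sqrt{\log\log n/n}$.

Among the strata within distance $n^{-1/3}$ of $\hat\theta_n$, let $\Theta_{\hat l}$ be the first one of least dimension. In a fixed countable dense subset of $\Theta_{\hat l}$, let $\tilde\theta_n$ be the first point with

$$|\tilde\theta_n-\hat\theta_n|<\operatorname{dist}(\hat\theta_n,\Theta_{\hat l})+1/n.$$

Put $\hat r_n=R_{\hat l}$ and $\hat t_n=t_{\tilde\theta_n}$, and classify with $d_{\hat l}$.

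• *Step iii): convergence.* Let $\theta\in\Theta_l$. Almost surely, for large $n$, the strata within distance $n^{-1/3}$ of $\hat\theta_n$ are exactly those whose closure contains $\theta$. By (5), $\hat l=l$, which proves *i)*. It follows that $|\tilde\theta_n-\theta|=O(a_n)$. Joint continuity of the trivialization on $\Theta_l\times\mathbb R^p$ gives *ii)*.

For almost every $x$, the sample rule chooses some $i\in I_{\tilde\theta_n}(x)$. Let $j\in I_\theta(x)$ and $f=\sum_m\pi_mf_m$. Since $1-e^{-a}\le a$,

$$\pi_jf_j-\pi_if_i\le f\,(F_j^\theta-F_i^\theta)\le2f\max_m|F_m^\theta-F_m^{\tilde\theta_n}|\le C|\tilde\theta_n-\theta|(1+|x|^2)f ,$$

where $C$ depends only on $p$. Integrating and using (1) gives *iii)*. ■

## 5. FINAL COMMENTS

The linear dimension $s$ counts the directions in which normal classes differ. The intrinsic dimension $R$ depends instead on the shape of the Bayes partition, and it can equal one on an open set of parameters where $s=p$. VH describe the search for the optimal pair $(t,R)$ as generally infeasible. Theorems 5 and 9 solve it explicitly for two normal classes, and estimate it consistently for any fixed $(p,k)$. Theorem 8 shows that no single algorithm finds $R$ for all $(p,k)$.

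Optimality here refers to exact preservation of the Bayes error. No claim is made that the rule of section 4 has a smaller finite sample error than the ordinary quadratic rule. The number of classes in the proof of theorem 8 is unbounded, and a formula for $R$ with fixed $k\ge3$ remains open.

## 6. APPENDIX

### 6.1 A deformation lemma

This is a special case of the first isotopy lemma of Thom (1969), with the usual vector field proof. Let $Y$ be a Euclidean space, or the product of one with a closed ball. Let $Z$ be a Euclidean space, possibly a point.

**Lemma 10** *Let $F_1,\dots,F_k$ be smooth on $Y\times Z\times[0,1]$, with active sets $I(y,z,\lambda)$. Let $E$ be a closed set that is compact over compact subsets of $Z$. Suppose that:*

*i) for each $P\notin E$ and $i,j\in I(P)$, $\partial_\lambda(F_i-F_j)=0$ near $P$;*

*ii) for each $P\in E$, the $y$-differentials of the active $F_i$ are affinely independent, and remain so on the tangent space of $\partial Y$ if $y\in\partial Y$.*

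*Then there is a diffeomorphism $(y,z)\mapsto(\Phi_z(y),z)$ of $Y\times Z$ with $I(\Phi_z(y),z,1)=I(y,z,0)$.*

**Proof.** Choose a continuous $\rho$ with $E\subset\{|y|<\rho(z)\}$. Each point $P$ has a neighborhood $U_P$ on which $I\subseteq I(P)$. After shrinking it, $U_P$ carries a smooth field $v_P$ in the $y$ directions, tangent to $\partial Y$, such that

$$(\partial_\lambda+v_P)(F_i-F_j)=0,\qquad i,j\in I(P).$$

For $P\notin E$, take $v_P=0$. For $P\in E$, solve this linear system, which has full rank by *ii)*, and take $U_P\subset\{|y|<\rho(z)\}$.

Combine these fields by a locally finite partition of unity into a field $v$. It is tangent to $\partial Y$ and vanishes for $|y|\ge\rho(z)$. So the flow of $V=\partial_\lambda+v$ exists from $\lambda=0$ to $\lambda=1$, and defines a diffeomorphism that preserves $z$.

Fix a point $P'$. Every $v_P$ that contributes near $P'$ has $P'\in U_P$, and so $I(P')\subseteq I(P)$. Hence $V(F_i-F_j)=0$ near $P'$ for $i,j\in I(P')$. Along the trajectory through $P'$, the active functions therefore remain tied for a short time in both directions, and the others remain strictly smaller. Thus $I$ is locally constant, and hence constant, along each trajectory. ■

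### 6.2 Proof of Theorem 8

The proof rests on Novikov's theorem, in the form given by Nabutovsky and Weinberger (1999, theorem 1): there is an effectively constructed sequence of smooth homology 6-spheres $S_i$ such that the set of $i$ with $\pi_1(S_i)$ trivial is not recursive. It also uses Tarski's decision procedure for first order statements about the real numbers. From each $S_i$, a rational normal problem will be computed that has $R\le\log_2p$ if $\pi_1(S_i)$ is trivial, and $R=p$ otherwise.

**Step 1: an algebraic model.** A smooth homology 6-sphere bounds a contractible manifold, by Kervaire (1969, theorem 3) and the absence of exotic 6-spheres. The double of that manifold is a homotopy 7-sphere, and removing a point from it leaves $\mathbb R^7$. So $S_i$ embeds in $\mathbb R^7$.

Approximate a defining function of $S_i$, positive at infinity, by a rational polynomial in the $C^1$ sense on a large ball. Add a high power of $|\xi|^2/\rho^2$, with $\rho$ a suitable smaller rational radius, to remove distant zeros. This is Seifert's argument, and it shows that $S_i$ is diffeomorphic to the nonsingular zero set of a rational polynomial.

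Consequently, an exhaustive search finds $P=\sum P_\alpha\xi^\alpha$ with rational coefficients such that $X=\{P=0\}$ is a compact homology sphere, $\nabla P\ne0$ on $X$, and $\pi_1(X)\cong\pi_1(S_i)$. Indeed, compactness and nonsingularity are decidable, $X$ can be triangulated effectively, and isomorphisms of finitely presented groups can be enumerated.

Next, search for a rational affine function $h$ such that $0$ and $1$ are regular values of $h|_X$, and each of the sets $X\cap\{h\le0\}$ and $X\cap\{h\ge1\}$ contains exactly one critical point, which is nondegenerate. A generic height function has these properties after rescaling, and they are open and decidable. The two sets are discs. Hence

$$C=X\cap\{0\le h\le1\}$$

is a cobordism between two 5-spheres, with $\pi_1(C)\cong\pi_1(X)$.

**Step 2: quadratic equations.** Introduce variables $w_\alpha$, for $|\alpha|\le\deg P$, and one more variable $v$. Collect them in $\beta\in\mathbb R^q$. For each $|\alpha|\ge2$, fix a splitting $\alpha=\alpha'+\alpha''$ with both parts nonzero. Choose a rational $M>\max_X\sum_\alpha\xi^{2\alpha}$. Let $e_1,\dots,e_m$ be the functions

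$$w_0^2-1,\qquad w_0w_\alpha-w_{\alpha'}w_{\alpha''}\quad(|\alpha|\ge2),\qquad w_0\sum_\alpha P_\alpha w_\alpha,\qquad|\beta|^2-M .$$

Each is a quadratic form plus a constant. Their common zero set $\widetilde X$ is given by

$$w_0=\pm1,\qquad w_\alpha=w_0\xi^\alpha\ \ (\xi\in X),\qquad v=\pm\sqrt{M-|w|^2}\neq0.$$

It consists of four copies of $X$.

The differentials $de_j$ are independent on $\widetilde X$. To see this, note that the first two groups of equations form a nonsingular triangular system. On their solution set, the next function is $P(\xi)$. Only the last function involves $v$.

Replacing $1$ by $w_0^2$ and $\xi^\alpha$ by $w_0w_\alpha$, $|\alpha|=1$, turns $h$ into a quadratic form $h(\beta)$ that agrees with $h$ on each copy of $X$. Put

$$e_0=-\sum_{j=1}^me_j,\qquad\nu=\max_{0\le j\le m}e_j .$$

Then $\nu\ge\max_j|e_j|/m$. So $\nu$ vanishes only on $\widetilde X$, and $\nu\ge(|\beta|^2-M)/m$.

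**Step 3: the discriminant problem.** Let $N=2^q$, let $D$ be the closed unit ball of $\mathbb R^N$, and let $Y=\mathbb R^q\times D$, with points $(\beta,u)$. For a smooth function $J$ on $Y$, consider the $m+2$ scores $e_0,\dots,e_m,J$. Call $J$ *admissible* if the set $\{J\ge\nu\}$, on which $J$ is active, is compact, and the independence condition *ii)* of lemma 10 holds on it.

*Claim.* Let $H_\lambda$, $0\le\lambda\le1$, be a smooth family with $|H_\lambda|\le A(1+|\beta|^2)$ for a constant $A$. Suppose that $0$ is a regular value of each $H_\lambda$ on $\widetilde X\times D$ and on $\widetilde X\times\partial D$. Then, for all sufficiently small $\varepsilon>0$, every $\varepsilon H_\lambda$ is admissible, and the sets $\{\varepsilon H_\lambda\ge\nu\}$ lie in one compact set.

To prove the claim, take a compact neighborhood $U$ of $\widetilde X$ on which $de_1,\dots,de_m$ are independent. Outside $U$, the ratio $\nu/(1+|\beta|^2)$ is bounded below by a positive constant. So $\{\varepsilon H_\lambda\ge\nu\}\subset U\times D$ for small $\varepsilon$.

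Consider a point of this set. Suppose first that some $e_j$ is inactive. Any $m$ of $de_0,\dots,de_m$ are linearly independent on $U$. By compactness, the $\beta$-differentials of $e_j-\varepsilon H_\lambda$, over the active $j$, are then independent for small $\varepsilon$, uniformly in the point and in $\lambda$. The $\beta$ directions are tangent to $\partial Y$.

Suppose instead that all the $e_j$ are active. Then they all vanish, and $H_\lambda=0$. The differentials of the $e_j-\varepsilon H_\lambda$ span the same space as $de_1,\dots,de_m,dH_\lambda$. These are independent by the regular value hypothesis, also on $\partial Y$. The claim follows.

Now put

$$H=h(\beta)-|u|^2 .$$

It satisfies the hypothesis of the claim. Its $u$-gradient is nonzero for $u\ne0$, and its zeros with $u=0$ or $|u|=1$ lie on the regular levels $h=0$ and $h=1$. A search with Tarski's procedure therefore finds a rational $\varepsilon_0$ such that $\varepsilon H$ is admissible for all $0<\varepsilon\le\varepsilon_0$.

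Let $p=q+N$ and $k=m+2$. Identify $\mathbb R^p$ with the interior of $Y$ by the diffeomorphism

$$x=(b,z)\longmapsto(\beta,u)=(b,z)/\sqrt{1+|z|^2}.$$

After multiplication by $1+|z|^2$, each of the scores $e_0,\dots,e_m,\varepsilon_0H$ becomes a rational quadratic form in $x$ plus a rational constant. Subtract a large common rational multiple of $|x|^2$, and add a common normalizing constant. The results are the functions $F_i$ of a rational normal problem with zero means. None of these operations changes the active sets. The $F_i$ are distinct polynomials, so (C) holds.

**Step 4: if $\pi_1(X)$ is trivial, then $R\le q\le\log_2p$.** In this case $C$ is a simply connected $h$-cobordism of dimension six, so it is a product by Smale's theorem (Milnor, 1965, theorem 9.1). Hence there is a smooth function $h_1$ on $X$ that equals $h$ outside $C$ and near $\partial C$, maps the interior of $C$ into $(0,1)$, and has no critical point in $C$. Copy it to $\widetilde X$, and extend it to $\mathbb R^q$ so that $h_1-h$ has compact support.

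Consider the two families

$$H_\lambda=(1-\lambda)h+\lambda h_1-|u|^2,\qquad H'_\lambda=h_1-(1-\lambda)|u|^2 .$$

Both satisfy the hypothesis of the claim. For the first, $(1-\lambda)h+\lambda h_1$ has on $\widetilde X$ the same levels $0$ and $1$ as $h$, and equals $h$ near them. For the second, every zero over $\widetilde X$ lies over a copy of $C$, where $h_1$ has no critical point. Choose $\varepsilon\le\varepsilon_0$ small enough for both families.

Deform the last score from $\varepsilon_0H$ to $\varepsilon H$ by scaling, then along $\varepsilon H_\lambda$, and then along $\varepsilon H'_\lambda$. Lemma 10 applies to each of the three deformations, with $Z$ a point and $E$ the set where the last score is active. In the first one, $E$ lies over the compact set $\{\varepsilon_0H\ge\nu\}$, because $\nu\geq0$.

The result is a diffeomorphism of $Y$ that carries the original active sets to those of $e_0,\dots,e_m,\varepsilon h_1$. The latter depend only on $\beta$. Restricting to the interior of $Y$, and identifying the open ball with $\mathbb R^N$, gives a $C^\infty$ d.r.t. to $q$ coordinates.

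**Step 5: if $\pi_1(X)$ is not trivial, then $R=p$.** All $k$ classes are active exactly on

$$W=\{(\beta,u):\beta\in\widetilde X,\ |u|<1,\ h(\beta)=|u|^2\}.$$

By admissibility, the map formed by the score differences is a submersion at each point of $W$. Every class is thus the sole maximizer at points arbitrarily close to it, and $W=K_1\cap\dots\cap K_k$.

The set $W$ is a manifold. Its submanifold $\{u=0\}$ is closed and has codimension $N\ge3$, so removing it does not change the fundamental group of any component. What remains is four copies of $(\operatorname{int}C)\times S^{N-1}$. Therefore $W$ contains a loop that is not contractible in $W$.

For small $\eta>0$, the set $W\cap\{|u|^2\le1-\eta\}$ is compact. Since $1$ is a regular value of $h|_X$, its complement in $W$ consists of four copies of $S^5\times(1-\eta,1)\times S^{N-1}$, and these are simply connected. The loop cannot be moved off that compact set within $W$, since it would then be contractible. Corollary 3 *iii)* gives $R=p$.

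Steps 1–3 are effective. An algorithm separating the two cases would thus decide the triviality of $\pi_1(S_i)$, which is impossible. ■
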